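# Global Rigidity Is Necessary and Sufficient for Passive Leaderless Control of Generic Planar Affine Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a planar affine formation can be stabilized with any stress matrix whose kernel is the desired shape, whatever its signature. Each agent turns its feedback by a right angle and adds one filter state. No stabilizing gains, run-time communication or common heading are needed. The closed loop converges for every team of agents that behave as an integrator plus a strictly passive linear filter. It also stays uniformly bounded under reciprocal scale errors and link failures. For generic shapes with at least four agents, we prove that leaderless weights with the first property exist if and only if the graph is globally rigid. The same condition characterizes the second property among leaderless linear time-invariant laws with stable filters, and no such law with real coefficients has it. Affine maneuvers are obtained under an explicit gain condition. Finally, for generic shapes and gains, a two-state version of the law with reciprocal weights stabilizes a rigidly spinning affine formation if and only if the graph is rigid.

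**Index Terms.** Distributed formation control, multi-agent systems, complex Laplacian, passivity, graph rigidity.

## I. Introduction

The local rules of a robot swarm should keep working when robots differ, sensors err and links drop. Consensus protocols owe much of this resilience to passivity [6]. Affine formation control is harder, because its weights have both signs.

Lin et al. [2] proved that symmetric weights can stabilize a generic affine formation under $\dot p=-Lp$ exactly when the framework is universally rigid. This condition depends on the shape as well as the graph, and the weights are usually found by semidefinite programming [3], [4]. On the larger class of 3-rooted graphs, one uses $\dot p=-KLp$, with diagonal gains $K$ designed for the whole team [2].

Bautista, Morella, Wang and Garcia de Marina [1], continuing [5], use such gains on globally rigid frameworks to obtain leaderless maneuvers. They note that $K$ can be hard to compute, and they leave imperfect measurements and communication failures for future work. They also encode positions as complex numbers, which makes the desired shape a complex subspace, but they keep the weights real.

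We use this encoding for design. The matrix $\iota L$ has the same kernel as $L$, and it is skew-Hermitian whatever the signs of the eigenvalues of $L$. The coupling is therefore lossless, and each agent can supply its own damping. This leads to four results.

1. Every stress matrix with the correct kernel stabilizes the formation for every team of passive agents. Reciprocal errors of any size leave the state bounded (Theorem 1).
2. For generic shapes with $n\ge4$, global rigidity is necessary and sufficient for either property to be achievable without leaders (Theorem 2). The converse covers complex, nonsymmetric weights and, for the second property, arbitrary stable linear filters.
3. The maneuvers of [1], including time-varying ones, work without $K$ under an explicit gain condition. The overshoot of the shape error is at most two (Theorem 3).
4. For generic shapes and gains, a two-state law with reciprocal weights stabilizes a spinning formation exactly on rigid graphs (Theorem 4). These include graphs with $2n-3$ edges that are not 3-rooted, on which no static law of [2] works.

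Several ingredients are borrowed. The storage function is that of passivity-based coordination [6]. Damping a lossless flow with a lead term is the idea behind Gilbert damping [11] and anticipatory learning in games [12]. Complex weights were used for similar formations in [9], [10]. Recent work treats local passivity of distance-based formations [8] and inconsistent measurements in other formation laws [7]. Our converse uses the half-plane property of polynomials [13], and its algebraic step is close in spirit to [14]. It also extends the planar case of Connelly's stress criterion [15] to nonsymmetric matrices.

Section II fixes the notation, and Section III presents the law. Section IV proves the graph condition, and Section V treats collective motions. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notation and graph theory

We write $\iota$ for the imaginary unit, $|\cdot|$ for the Euclidean norm and $A^H$ for the conjugate transpose. The undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes and neighbor sets $\mathcal N_i$. Agent $i$ has position $p_i\in\mathbb C$ and dynamics $\dot p_i=u_i$. It measures $z_{ij}=p_i-p_j$ for $j\in\mathcal N_i$.

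Weights $w_{ij}\in\mathbb C$ define a Laplacian $W$ by $(Wp)_i=\sum_{j\in\mathcal N_i}w_{ij}z_{ij}$. The letter $L$ is reserved for real symmetric Laplacians. We call weights *leaderless* if the directed graph of nonzero weights is strongly connected. This means that no proper group of agents ignores all the others.

All our laws are complex-linear, so they can run in arbitrarily rotated local frames with a common handedness.

### B. Desired shape and rigidity

For a non-collinear reference shape $p^*\in\mathbb C^n$, let
$$P=[\mathbf 1_n\ \ \operatorname{Re}p^*\ \ \operatorname{Im}p^*],\qquad \mathcal S=\{Pc:c\in\mathbb C^3\}.$$
Thus $\mathcal S$ is the set of affine images of $p^*$ [1]. We write $P_i$ for row $i$ of $P$.

The shape is *generic* if its real coordinates are algebraically independent over $\mathbb Q$. Then any three rows of $P$ are independent, and no two edges are parallel. A *stress matrix* is a real symmetric Laplacian with $LP=0$.

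We use two known facts about generic planar frameworks with $n\ge4$.

- **(F1)** Global rigidity is equivalent to the existence of a stress matrix of rank $n-3$ [15], [16]. It is also equivalent to $\mathcal G$ being 3-connected and redundantly rigid [17]. In that case, almost every stress matrix has kernel $\mathcal S$.
- **(F2)** Universal rigidity is equivalent to the existence of a positive semidefinite stress matrix of rank $n-3$ [18].

## III. Affine Formation Control with Imaginary Weights

### A. Passive agents

**Definition 1 (Passive agent).** Agent $i$ is *passive* if it responds to a feedback signal $e_i\in\mathbb C$ by
$$\dot\xi_i=A_i\xi_i+b_ie_i,\qquad u_i=k_ie_i+b_i^H\dot\xi_i,\tag{1}$$
where $k_i>0$, $b_i\neq0$, and the complex matrix $A_i$ satisfies $A_i+A_i^H\prec0$.

The map from $e_i$ to $p_i$ is an integrator in parallel with a strictly passive filter. Indeed, $q_i:=p_i-b_i^H\xi_i$ satisfies $\dot q_i=k_ie_i$. Different agents may have different gains and filter orders.

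We propose the feedback $e=\iota Lp$. With the simplest filter, the law is
$$e_i=\iota\sum_{j\in\mathcal N_i}w_{ij}z_{ij},\qquad \dot\xi_i=e_i-\gamma\xi_i,\qquad u_i=2e_i-\gamma\xi_i,\tag{2}$$
with real weights $w_{ij}=w_{ji}$ and any $\gamma>0$.

### B. Stabilization of a static shape

Let $K=\operatorname{diag}(k_i)$ and
$$V=\sum_i\big(|q_i|^2/k_i+|\xi_i|^2\big).$$

**Theorem 1.** *Let the agents be passive and let $e=\iota L(t)p$, where $L(t)$ is a piecewise continuous real symmetric Laplacian.*

1. *The function $V$ never increases.*
2. *Suppose that $L(t)$ switches among finitely many stress matrices with dwell time $\tau>0$. Suppose also that, for some $T$, the matrices used in each interval of length $T$ have common kernel $\mathcal S$. Then $\xi\to0$ and*
$$p(t)\to p_\infty:=P(P^\top K^{-1}P)^{-1}P^\top K^{-1}q(0)$$
*exponentially. In particular, this holds for every constant $L$ with kernel $\mathcal S$.*

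*Proof.* Differentiating $V$ gives
$$\dot V=2\operatorname{Re}(p^He)+\sum_i\xi_i^H(A_i+A_i^H)\xi_i.\tag{3}$$
The number $p^He=\iota\,p^HLp$ is imaginary, which proves part 1.

In part 2, $P^\top K^{-1}q$ is conserved, and $(q,\xi)=(p_\infty,0)$ is an equilibrium. After subtracting it, we may assume $P^\top K^{-1}q=0$. It suffices to show that $V$ contracts by a uniform factor over every interval of length $T+2\tau$.

Suppose not. Then there are admissible signals and solutions on $[0,T+2\tau]$ with $V(0)=1$ and $V(T+2\tau)\to1$. The number of switches is bounded. Along a subsequence, the list of matrices is fixed, and the switching times and initial states converge.

The limit solution has $V\equiv1$. By (3), $\xi\equiv0$. Hence $e=0$ almost everywhere, and $p=q$ is constant. Every matrix used during $[\tau,\tau+T]$ is active for a time at least $\tau$, and this persists in the limit. So $p$ lies in their common kernel $\mathcal S$. Together with $P^\top K^{-1}p=0$, this gives $V=0$, a contradiction. ∎

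**Remark 1 (Imperfections).** Suppose agent $i$ measures $s_{ij}z_{ij}$, as in the hardware model of [1]. If the errors are *reciprocal*, meaning $s_{ij}(t)=s_{ji}(t)\in\mathbb R$, part 1 still applies. A failed link is the case $s_{ij}=s_{ji}=0$.

The usual law $\dot p=-Lp$ behaves differently. If a link with $w_{ij}>0$ fails, the new Laplacian $L'$ satisfies $p^{*H}L'p^*=-w_{ij}|z_{ij}^*|^2<0$. Some solutions then grow exponentially.

Part 1 guarantees boundedness, not preservation of the shape. A permanent error can shrink the kernel and make the formation contract. Part 2 covers teams that react to failures by switching to stresses on the remaining links.

## IV. A Necessary and Sufficient Graph Condition

### A. Two forms of unconditional stability

**Definition 2.** Complex weights with $\ker W=\mathcal S$ are *agent-independent* if, with $e=-Wp$, all solutions converge for every choice of passive agents.

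For measurement errors we allow a larger class of controllers. A *local law* has the form
$$\dot\xi_i=A_i\xi_i+\sum_{j\in\mathcal N_i}b_{ij}s_{ij}z_{ij},\qquad u_i=c_i^\top\xi_i+\sum_{j\in\mathcal N_i}d_{ij}s_{ij}z_{ij},\tag{4}$$
with constant complex coefficients and Hurwitz matrices $A_i$. The filters may be absent, so $\dot p=-KLp$ is included.

The steady-state weights of (4) are $w_{ij}=c_i^\top A_i^{-1}b_{ij}-d_{ij}$, and the law is *leaderless* if these weights are. It is *stabilizing* if $\ker W=\mathcal S$ and all solutions converge when every $s_{ij}=1$.

**Definition 3.** A local law *tolerates reciprocal errors* if there are $\varepsilon,C>0$ such that
$$|(p,\xi)(t)|\le C\,|(p,\xi)(0)|$$
for all $t\ge0$, all initial states, and all constant real $s_{ij}=s_{ji}$ with $|s_{ij}-1|\le\varepsilon$.

### B. Two lemmas

The following lemmas are proved in the Appendix. Both assume that $p^*$ is generic and $n\ge4$.

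**Lemma 1.** *Let $\Omega\in\mathbb C^{n\times n}$ satisfy $\Omega_{ij}=0$ for distinct nonadjacent $i,j$. If $\ker\Omega=\ker\Omega^\top=\mathcal S$, then $\mathcal G$ is globally rigid.*

The condition on $\ker\Omega^\top$ matters: matrices with only $\ker\Omega=\mathcal S$ exist on every 3-connected graph [2], [19].

Let $\mathbb H$ be the open right half-plane. Call $W$ *regular* if $\det(W+\operatorname{diag}\theta)\ne0$ for all $\theta\in\mathbb H^n$.

**Lemma 2.** *Let $W$ be leaderless and regular, with $\ker W=\mathcal S$. Then $P^\top DW=0$ for some positive diagonal matrix $D$.*

### C. Main result

**Theorem 2.** *Let $p^*$ be generic and $n\ge4$. The following are equivalent:*

- *(a) $\mathcal G$ is globally rigid in the plane.*
- *(b) There are leaderless agent-independent weights on $\mathcal G$.*
- *(c) Some leaderless stabilizing local law on $\mathcal G$ tolerates reciprocal errors.*

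*Under (a), for almost every stress matrix $L$, the weights $W=-\iota L$ satisfy (b) and the law (2) satisfies (c).*

*Proof.* **(a) implies (b) and (c).** By (F1), almost every stress matrix has kernel $\mathcal S$. Its nonzero weights form a connected graph, by Step 1 in the proof of Lemma 1. Theorem 1 gives both properties, since $V$ does not depend on the errors.

**(b) implies (a).** Take scalar filters with $k_i=b_i=1$ and $A_i=-\gamma_i$, where $\gamma_i\in\mathbb H$. At frequency one, the transfer function from $e_i$ to $p_i$ equals $-\iota+1/(\iota+\gamma_i)$. This value ranges over all of $\mathbb H$.

Suppose $(W+\operatorname{diag}\theta)x=0$ with $x\neq0$ and $\theta\in\mathbb H^n$. Choose $\gamma_i$ so that the above value is $1/\theta_i$. Then the closed loop has a solution with $p(t)=e^{\iota t}x$, which does not converge. Hence $W$ is regular.

By Lemma 2, the matrix $\Omega=DW$ satisfies $\ker\Omega=\ker\Omega^\top=\mathcal S$. Lemma 1 gives (a).

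**(c) implies (a).** Write the closed-loop matrix as $\mathcal A_0+\sum(s_{ij}-1)\mathcal A_{ij}$, summed over ordered pairs of neighbors. The matrix $\mathcal A_0$ has a semisimple zero eigenvalue of multiplicity three, and its other eigenvalues are stable.

Let the columns of $R$ span its kernel, with position block $P$. Let the rows of $\Lambda$ span its left kernel, with $\Lambda R=I$. Denote the position block of $\Lambda$ by $Y^\top$. The equation $\Lambda\mathcal A_0=0$ shows that the block of $\Lambda$ belonging to $\xi_i$ is $-Y_i^\top c_i^\top A_i^{-1}$. Therefore $Y$ has rank three, and
$$\Lambda\mathcal A_{ij}R=-w_{ij}Y_i^\top(P_i-P_j).\tag{5}$$
A reciprocal error on the edge $ij$ thus acts on the kernel through
$$E_{ij}=-F_{ij}^\top(P_i-P_j),\qquad F_{ij}=w_{ij}Y_i-w_{ji}Y_j.$$

For any matrix $\mathcal B$, the two-time-scale limit [23] gives
$$\exp(\mathcal A_0/\delta+\mathcal B)\to R\exp(\Lambda\mathcal BR)\Lambda\qquad\text{as }\delta\downarrow0.$$
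The left side is the flow of $\mathcal A_0+\delta\mathcal B$ at time $1/\delta$. By Definition 3, $e^E$ is therefore bounded as $E$ ranges over the real span of the $E_{ij}$. In particular, every such $E$ is diagonalizable with imaginary spectrum.

We claim that no three of the vectors $F_{ij}$ are independent. Otherwise, let $E_1,E_2,E_3$ be the corresponding matrices, and put $E=\sum\epsilon_aE_a$ with real $\epsilon_a$. The vectors $P_i-P_j$ lie in a plane and are pairwise independent. So $E$ has rank two whenever at least two of the $\epsilon_a$ are nonzero. It then has exactly two nonzero eigenvalues, and their product is real and nonzero.

This product is the sum of the principal $2\times2$ minors of $E$. Since each $E_a$ has rank one, it equals
$$c_{12}\epsilon_1\epsilon_2+c_{13}\epsilon_1\epsilon_3+c_{23}\epsilon_2\epsilon_3.$$
Hence all $c_{ab}$ are real and nonzero. Choose $\epsilon_1\epsilon_2\ne0$ with $c_{13}\epsilon_1+c_{23}\epsilon_2\neq0$. Some real $\epsilon_3$ then makes the expression vanish, a contradiction.

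Consequently, there is a vector $a\ne0$ with $F_{ij}a=0$ on every edge. The nonzero vector $\eta=Ya$ satisfies
$$\eta_iw_{ij}=\eta_jw_{ji}.\tag{6}$$
If $\eta_i\neq0$ and $w_{ij}\ne0$, then $\eta_j\ne0$. Since the law is leaderless, $\eta$ has no zero entry. Thus $\operatorname{diag}(\eta)W$ is symmetric with kernel $\mathcal S$, and Lemma 1 gives (a). ∎

The next result shows that complex coefficients and reciprocity are both needed.

**Proposition 1.** *Let $p^*$ be generic and $n\ge4$.*

1. *No leaderless stabilizing local law with real coefficients tolerates reciprocal errors.*
2. *No leaderless stabilizing local law satisfies Definition 3 without the restriction $s_{ij}=s_{ji}$.*
3. *Suppose every subgraph of $\mathcal G$ has a node of degree at most three. Then real leaderless agent-independent weights exist only if the framework is universally rigid.*

*Proof.* 1) Suppose such a law exists. Then $E_{ij}$ is real, has rank at most one, and is diagonalizable with imaginary spectrum. So it is zero, and all $F_{ij}$ vanish. Now (6) holds for every $a\ne0$. Choosing $a$ with $Y_1a=0$ contradicts the fact that $\eta$ has no zero entry.

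2) Choose three agents with independent rows $Y_i$. Each has at least three nonzero weights, because its row of $W$ is nonzero and $WP=0$. So we can choose three distinct edges, one with a nonzero weight at each of these agents. The three matrices (5) contradict the claim above, whose proof applies unchanged.

3) Let $\Omega=DW$ as in the proof of Theorem 2. Its skew-symmetric part $N$ has zero diagonal and satisfies $NP=0$. Every nonzero row of $N$ thus has at least four nonzero entries, so the degree assumption forces $N=0$. Hence $\Omega$ is a stress matrix of rank $n-3$. Regularity gives $\det(\Omega+tI)\neq0$ for all $t>0$, so $\Omega\succeq0$. Apply (F2). ∎

**Remark 2 (Leaders).** The word "leaderless" cannot be dropped from Theorem 2. Draw the triangular prism graph as two nested triangles, with each inner node inside the triangle of its three neighbors. Give the outer agents zero weights and the inner agents barycentric weights. The inner block of $W$ is a nonsingular M-matrix, so it has a diagonal Lyapunov function. A weighted version of (3) shows that these weights are agent-independent. Yet the prism is not redundantly rigid.

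## V. Collective Motions

### A. Affine maneuvers

Following [1], let $M(t)$ be a piecewise continuous Laplacian of motion parameters with $M(t)P=PA_v(t)$. The $3\times3$ matrix $A_v(t)$ encodes the commanded translation, rotation, scaling and shearing. Consider
$$e=\iota hLp,\qquad \dot\xi=e-\gamma\xi,\qquad u=2e-\gamma\xi+M(t)p.\tag{7}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. Let $\sigma$ be the smallest absolute value of a nonzero eigenvalue of $L$.

**Theorem 3.** *Let $\ker L=\mathcal S$, $\|M(t)\|_2\le\mu$ and $\xi(0)=0$. If $h\sigma\ge\gamma>4\mu$, then*
$$|\Pi p(t)|\le2e^{-(\gamma/2-2\mu)t}\,|\Pi p(0)|,$$
*and $\dot p-M(t)p\to0$ exponentially. If $p(0)\in\mathcal S$, then $p(t)=Pc(t)$ with $\dot c=A_v(t)c$.*

*Proof.* We have $\xi(t)\in\mathcal S^\perp$ and $\Pi M=\Pi M\Pi$. Put $a=\Pi p-\xi$, and let $J$ be the restriction of $hL$ to $\mathcal S^\perp$. Then
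$$\dot a=\iota J(a+\xi)+f,\qquad \dot\xi=\iota J(a+\xi)-\gamma\xi,\qquad f=\Pi M(a+\xi).$$
Define the Hermitian form
$$U(a,\xi)=|a|^2+|\xi|^2-\gamma\operatorname{Im}(a^HJ^{-1}\xi).$$
Since $\gamma\|J^{-1}\|_2\le1$,
$$U\ge|a|^2+|\xi|^2-|a||\xi|\ge\tfrac14(|a|+|\xi|)^2.$$

When $f=0$, direct differentiation gives
$$\tfrac{d}{dt}(|a|^2+|\xi|^2)=-2\gamma|\xi|^2,\qquad \tfrac{d}{dt}\,a^HJ^{-1}\xi=\iota(|a|^2-|\xi|^2)-\gamma a^HJ^{-1}\xi.$$
Hence $\dot U=-\gamma U$ in that case.

In general, $U(f,0)=|f|^2$. By the Cauchy–Schwarz inequality for $U$, the term $f$ adds at most $2\sqrt U|f|\le4\mu U$. Thus $\dot U\le-(\gamma-4\mu)U$.

The bound follows from $|\Pi p|\le2\sqrt U$ and $U(0)=|\Pi p(0)|^2$. Both $e$ and $\xi$ decay exponentially, and they vanish identically if $p(0)\in\mathcal S$. ∎

For a constant command, the motion within $\mathcal S$ is therefore the one computed in [1].

**Remark 3 (Analytical solution).** Let $M=0$. Each nonzero eigenvalue $\lambda$ of $hL$ gives the closed-loop eigenvalues
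$$\iota\lambda-\tfrac\gamma2\pm\sqrt{\tfrac{\gamma^2}4-\lambda^2}.\tag{8}$$
Their real parts do not depend on the sign of $\lambda$. If $\gamma<2h\sigma$, all shape errors decay at the same rate $\gamma/2$.

### B. Spinning formations on rigid graphs

Tuning the filters to a frequency $\omega\in\mathbb R\setminus\{0\}$ weakens the graph condition. Keep $e=\iota Lp$, and let
$$\dot\xi_i=e_i-\gamma_i\xi_i-\beta_i\zeta_i,\qquad \dot\zeta_i=\beta_i\xi_i+\iota\omega\zeta_i,\qquad u_i=k_ie_i+\dot\xi_i,\tag{9}$$
with arbitrary $\gamma_i,\beta_i>0$. Here $L$ need not be a stress matrix.

**Lemma 3.** *Under (9), $p(t)$ approaches exponentially a motion $x+e^{\iota\omega t}y$ with $x\in\ker L$ and $y\in\ker(KL-\omega I)$. Every such motion is a solution.*

*Proof.* With $q=p-\xi$, the function $V+|\zeta|^2$ has derivative $-2\sum\gamma_i|\xi_i|^2$. So all solutions are bounded, and each is a quasi-periodic solution plus an exponentially decaying one.

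Along a quasi-periodic solution, a nonincreasing function of the state is constant. Hence $\xi\equiv0$, which gives $e_i=\beta_i\zeta_i$ and $\dot e=\iota\omega e$. The velocity $v=Ke=\iota KLp$ then satisfies both $\dot v=\iota\omega v$ and $\dot v=\iota KLv$. Thus $KLv=\omega v$, and $p-v/(\iota\omega)$ is a constant vector in $\ker L$.

Conversely, each stated motion solves (9) with $\xi=0$ and $\zeta_i=e_i/\beta_i$. ∎

Put $m_i=1/k_i$, and center the reference shape:
$$r=p^*-o\mathbf 1_n,\qquad o=\frac{\sum_im_ip_i^*}{\sum_im_i}.$$
We say that $L$ *spins the formation* if the limit motions of Lemma 3 are exactly
$$c_1\mathbf 1_n+e^{\iota\omega t}(c_2\operatorname{Re}r+c_3\operatorname{Im}r),\qquad c\in\mathbb C^3.$$
These are affine images of $p^*$ that rotate rigidly, with all distances constant. The rotations generated by real weights are in general elliptical [5].

**Theorem 4.** *Let $n\ge3$, and let the coordinates of $p^*$ and the gains $k_i>0$ be jointly algebraically independent over $\mathbb Q$. Some real symmetric Laplacian on $\mathcal G$ spins the formation if and only if $\mathcal G$ is rigid. In that case, almost every solution $L$ of the linear system*
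$$Lr=\omega K^{-1}r\tag{10}$$
*does so.*

*Proof.* By Lemma 3, $L$ spins the formation exactly when (10) holds and
$$\operatorname{rank}L=n-1,\qquad \operatorname{rank}(L-\omega K^{-1})=n-2.\tag{11}$$
Rescaling $L$, we may assume $\omega=1$.

**Necessity.** Let $v\in\mathbb C^n$ be an infinitesimal flex, so that $\operatorname{Re}(v^HLr)=0$. By (10),
$$\sum_{i<j}m_im_j\operatorname{Re}\big(\overline{(v_i-v_j)}\,(p_i^*-p_j^*)\big)=0.$$
The flexes have a basis over the field generated by the coordinates of $p^*$. The $m_i$ are algebraically independent over this field, so each term vanishes. Every flex therefore preserves all pairwise distances to first order, and $\mathcal G$ is rigid.

**Sufficiency.** Fix a minimally rigid spanning subgraph $\mathcal G_0$. The load $K^{-1}r$ has zero resultant and zero moment. Hence (10) has a unique solution on $\mathcal G_0$ whenever the shape is infinitesimally rigid on $\mathcal G_0$. This solution is a rational function of the shape and of $m$, with rational coefficients. The ranks in (11) are the largest possible. So it suffices to attain them for one such shape and one $m>0$.

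First we attain the second rank. Take a generic shape, together with a generic point $o$ inside its convex hull. Join $o$ to every node of $\mathcal G_0$. The resulting cone is 3-connected, because $\mathcal G_0$ is 2-connected. It is also redundantly rigid, because it is rigid and each of its edges lies in a wheel.

A stress of the cone with negative spoke weights $-m_i$ is the same thing as a solution of (10) with centroid $o$. Such stresses exist, since $o$ is the centroid for some $m>0$. They form an open set in the stress space. By (F1), one of them has a stress matrix of rank $(n+1)-3$. Its rows and columns sum to zero, so deleting the row and column of $o$ preserves the rank. What remains is $L-K^{-1}$, of rank $n-2$.

Next we attain both ranks, by a transversality argument in the style of [22]. Symmetric matrices of rank $n-2$ form a manifold. Its normal space at $L-K^{-1}$ consists of the matrices $QCQ^\top$, where $Q=[\operatorname{Re}r\ \ \operatorname{Im}r]$ and $C$ is symmetric. Since $Q$ has three pairwise independent rows, no nonzero normal matrix has zero diagonal. The diagonal matrices are therefore transversal to the manifold.

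By the implicit function theorem, every Laplacian $L'$ on $\mathcal G_0$ near $L$ admits a vector $m'$ near $m$ such that $L'-\operatorname{diag}m'$ has rank $n-2$. A basis of its kernel near $Q$ defines an infinitesimally rigid shape $r'$ with $L'r'=\operatorname{diag}(m')r'$. Summing the rows shows that $r'$ is centered, so this is an instance of (10). Since $\mathcal G_0$ is connected, we can choose $L'$ of rank $n-1$.

Hence (11) holds for the given generic data and the solution supported on $\mathcal G_0$. Both conditions are nonvanishing conditions on polynomials. They therefore hold for almost every solution of (10) on $\mathcal G$. ∎

## VI. Design and Examples

For a generic static formation, project a random weight vector onto the solutions of $LP=0$ and run (2). This projection is the only step that involves the whole framework, and it is done offline. For maneuvers, add $M(t)p$ and choose $h$ and $\gamma$ by Theorem 3. For a spinning formation, draw the gains at random, take a random solution of (10) and run (9).

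The following examples are computed exactly.

**Example 1.** Place four agents at $\pm1\pm\iota$ and one at the origin. Give the four sides weight $1$ and the four spokes weight $-2$. This stress is unique up to scale, and its matrix has eigenvalues $0,0,0,2,-10$.

Nearby generic shapes also have a unique, indefinite stress. They are globally rigid but not universally rigid. By Proposition 1, they admit no real leaderless agent-independent weights, while Theorem 2 provides imaginary ones. For the square itself, (8) shows that law (2) with $\gamma=2$ removes every shape error at rate $1$.

**Example 2.** Join two agents to each other, and join each of the other $n-2$ agents to those two only. This graph is minimally rigid. For $n\ge6$ it is not 3-rooted, because more than three agents have only two neighbors. By [2], no static Laplacian law stabilizes a generic affine formation on it. By Theorem 4, law (9) stabilizes the spinning formation from every initial state.

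**Example 3.** For a square on the 4-cycle, take $K=I$ and all weights equal to $\omega/2$. The eigenvalues of $L$ are $0,\omega,\omega,2\omega$, and $L$ spins the formation although the graph is flexible. So the necessity part of Theorem 4 does require generic data.

## VII. Conclusions

For generic planar shapes, three classical notions of rigidity correspond to three control problems. Universal rigidity governs the gradient law $\dot p=-Lp$ [2]. Global rigidity governs leaderless linear laws that work for all passive agents, and those that stay uniformly bounded under reciprocal errors. Rigidity governs spinning formations under law (9), with generic gains.

The results have limits. They concern the plane and agents of relative degree one. The affine image that is reached depends on the initial state, and collisions are not addressed. Under permanent errors we guarantee boundedness only. In three dimensions no quarter turn commutes with all rotations, and we leave the corresponding characterization open.

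## Appendix

### A. Proof of Lemma 1

Let $\mathcal H$ be the spanning subgraph formed by the edges with $\Omega_{ij}\ne0$ or $\Omega_{ji}\neq0$. By (F1), it suffices to show that $\mathcal H$ is 3-connected and redundantly rigid.

**Step 1: 3-connectivity.** Suppose $\mathcal H$ is not 3-connected. Then some pair $\mathcal T$ separates the other nodes into nonempty sets $\mathcal U_1,\mathcal U_2$. Take $\ell\in\mathcal S$ that vanishes exactly on $\mathcal T$. Let $x$ equal $\ell$ on $\mathcal U_1$ and zero elsewhere.

The vector $\Omega x$ is supported on $\mathcal T$, and $P^\top\Omega x=0$. Hence $\Omega x=0$. So $x$ is a nonzero element of $\mathcal S$ with at least three zeros, which is impossible.

**Step 2: a body with few attachments.** Decompose the generic rigidity matroid of $\mathcal H$ into connected components. Call the one-edge components *bridges*, and call the node sets of the other components *bodies*.

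Each body $\mathcal B$ has at least four nodes and is redundantly rigid, of rank $2|\mathcal B|-3$. Ranks add over components [17]. Counting ranks shows that:

- two bodies share at most one node;
- no bridge has both ends in one body;
- no node outside a body has three bridges to it.

The real and imaginary parts of $\Omega+\Omega^\top$ are stress matrices, so they vanish on bridges. Hence $N=\Omega-\Omega^\top$ is nonzero on every bridge. It satisfies $NP=0$ and has zero diagonal; such matrices are the stresses of Kalai's hyperconnectivity [20]. It follows that each node in no body has degree at least four. Let $n_0$ be the number of these nodes.

For a body $\mathcal B$, let $a_{\mathcal B}$ count the nodes it shares with other bodies. Let $b_{\mathcal B}$ count the bridges at its unshared nodes. Then
$$n\le n_0+\sum_{\mathcal B}\big(|\mathcal B|-a_{\mathcal B}/2\big),$$
and there are at least $2n_0+\sum b_{\mathcal B}/2$ bridges. A count of the type used in [21] gives
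$$2n-3\ \ge\ \sum_{\mathcal B}(2|\mathcal B|-3)+2n_0+\sum_{\mathcal B}\frac{b_{\mathcal B}}2\ \ge\ 2n+\sum_{\mathcal B}\Big(a_{\mathcal B}+\frac{b_{\mathcal B}}2-3\Big).$$
So some body satisfies $2a_{\mathcal B}+b_{\mathcal B}\le5$. Fix it, and let $\mathcal U$ be its set of unshared nodes.

**Step 3: this body is the whole graph.** For a node set $\mathcal T$, let $\mathcal E_{\mathcal T}$ be the set of bridges with an end in $\mathcal U$ and no end in $\mathcal T$. Choose a maximal $\mathcal T\supseteq\mathcal B\setminus\mathcal U$ with
$$2|\mathcal T|+|\mathcal E_{\mathcal T}|\le5.$$
Step 2 shows that such a set exists. The set $\mathcal E_{\mathcal T}$ is a matching, since otherwise a common end could be added to $\mathcal T$.

Let $\pi_i$ be the image of $P_i$ in $\mathbb C^3/\operatorname{span}\{P_t:t\in\mathcal T\}$. In the symmetric square of this quotient,
$$0=\sum_{i\in\mathcal U}\pi_i\sum_jN_{ij}\pi_j=\sum_{ij\in\mathcal E_{\mathcal T},\ i\in\mathcal U}N_{ij}\,\pi_i\pi_j.$$
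Here the terms inside $\mathcal U$ cancel by skew-symmetry, and the terms meeting $\mathcal T$ vanish.

For $|\mathcal T|=0,1,2$, the symmetric square has dimension $6,3,1$, which is at least $|\mathcal E_{\mathcal T}|$. Products of pairs of points span this space. The products $\pi_i\pi_j$ above involve disjoint pairs of generic points, so they are independent. Their coefficients are nonzero, and hence $\mathcal E_{\mathcal T}$ is empty.

No edge therefore joins the nonempty set $\mathcal B\setminus\mathcal T$ to $\mathcal V\setminus(\mathcal B\cup\mathcal T)$. Since $|\mathcal T|\le2$, Step 1 gives $\mathcal V=\mathcal B\cup\mathcal T$.

At most two nodes lie outside $\mathcal B$, so there is no other body. Any such node would have degree at least four, and hence three bridges to $\mathcal B$. This is impossible. Thus $\mathcal V=\mathcal B$, and $\mathcal H$ is redundantly rigid. ∎

### B. Proof of Lemma 2

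We use Hurwitz's theorem: a locally uniform limit of polynomials without zeros in a domain either has no zeros there or vanishes identically.

**Step 1: constraints on the two kernels.** Let $W'$ be any regular complex matrix of rank $n-3$. Suppose $W'X=0$ and $Y^\top W'=0$, where $X,Y\in\mathbb C^{n\times3}$ both restrict to the identity on a triple of rows $\mathcal T$. Index the columns by $\mathcal T$. We claim:

- (i) $X_{ka}Y_{ka}$ is real and nonnegative for all $k\notin\mathcal T$ and $a\in\mathcal T$.
- (ii) If these entries $X_{ka}$ are real and nonzero, then the matrix $\rho_{ka}=Y_{ka}/X_{ka}$ has rank at most one.

Let $\Theta=\operatorname{diag}\theta$. As $\delta\downarrow0$, the polynomial $\delta^{-3}\det(W'+\delta\Theta)$ tends to a nonzero multiple of
$$g(\theta)=\det(Y^\top\Theta X)=\det\Big(\Theta_{\mathcal T}+\sum_{k\notin\mathcal T}\theta_kY_k^\top X_k\Big).$$
The monomial $\prod_{a\in\mathcal T}\theta_a$ has coefficient one. So $g$ has no zero in $\mathbb H^n$. By homogeneity, it also has no zero with all variables in the upper half-plane.

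By Hurwitz's theorem, these properties persist when we fix variables outside $\mathcal T$ at boundary values. They also persist when we take the coefficient of a variable in $\mathcal T$.

Keeping only $\theta_a$ and $\theta_k$ leaves $\theta_a+X_{ka}Y_{ka}\theta_k$, which has no zero in $\mathbb H^2$. The ratio $\theta_a/\theta_k$ takes every value outside $(-\infty,0]$. This proves (i).

In case (ii), $Y$ is real by (i). Keep $\theta_a,\theta_b$ with $a,b\in\mathcal T$. Fix real values of $\theta_k,\theta_l$ with $k,l\notin\mathcal T$, and set the other variables outside $\mathcal T$ to zero. We obtain
$$(\theta_a+n_{aa})(\theta_b+n_{bb})-n_{ab}n_{ba},\qquad n_{ab}=\theta_kY_{ka}X_{kb}+\theta_lY_{la}X_{lb}.$$
If $n_{ab}n_{ba}=-t^2$ with $t>0$, this vanishes at $\theta_a+n_{aa}=\theta_b+n_{bb}=\iota t$, which is excluded. So the real linear forms $n_{ab}$ and $n_{ba}$ in $(\theta_k,\theta_l)$ have a nonnegative product. They are therefore linearly dependent, which reads $\rho_{ka}\rho_{lb}=\rho_{kb}\rho_{la}$. This proves (ii).

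**Step 2: a nonnegative $D$.** Choose $\mathcal T$ so that the left kernel of $W$ has a basis $Y$ equal to the identity on $\mathcal T$. Let $X$ be the matrix of barycentric coordinates of $p^*$ with respect to $\mathcal T$. It spans $\mathcal S$, satisfies $X\mathbf 1_3=\mathbf 1_n$, and has no zero entries outside $\mathcal T$.

By Step 1, $\rho_{ka}=d_kc_a$ with $d_k,c_a\ge0$. If $c_a=0$, then column $a$ of $Y$ is a coordinate vector. Row $a$ of $W$ would then vanish, which is impossible for leaderless weights. Put $d_a=1/c_a$ for $a\in\mathcal T$, and let $D=\operatorname{diag}(d_i)$. Then $Y=DX\operatorname{diag}(c)$, so $P^\top DW=0$.

**Step 3: positivity of $D$.** Suppose $\mathcal F=\{k:d_k=0\}$ is nonempty. For $\Theta$ supported on $\mathcal F$, we have $Y^\top(W+\Theta)=0$.

The principal submatrix of $W$ outside $\mathcal T$ is invertible. Indeed, suppose $x$ vanishes on $\mathcal T$ and $Wx$ is supported on $\mathcal T$. Then $Y^\top Wx=0$ gives $Wx=0$, and so $x=0$.

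Hence, outside a hypersurface that avoids $\theta=0$, the matrix $W+\Theta$ has rank $n-3$. Its kernel has a basis $X(\theta)$ equal to the identity on $\mathcal T$. This basis is rational in $\theta$, and $X(0)=X$.

For $\theta\in\mathbb H^{\mathcal F}$, the matrix $W+\Theta$ is regular. For $k\notin\mathcal F\cup\mathcal T$, the entry $Y_{ka}$ is real and nonzero. By (i), $X_{ka}(\theta)$ is then real on an open subset of $\mathbb C^{\mathcal F}$, so it is constant. Thus $x(\theta)=X(\theta)\mathbf 1_3$ equals one outside $\mathcal F$.

Differentiate $(W+\Theta)x(\theta)=0$ with respect to $\theta_k$ at zero, for $k\in\mathcal F$. The vector $\partial_kx$ is supported on $\mathcal F$, and $-W\partial_kx$ is the $k$th coordinate vector. These derivatives therefore form a basis of $\mathbb C^{\mathcal F}$, and $W$ maps $\mathbb C^{\mathcal F}$ into itself.

So $w_{ik}=0$ whenever $i\notin\mathcal F$ and $k\in\mathcal F$. The agents outside $\mathcal F$ ignore all the others, which contradicts the assumption that $W$ is leaderless. ∎
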